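\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rb}{\mathfrak{R}}

\begin{document}

\title[A Short Proof of Robust Connectivity and Invariance]{A Short Proof of Robust Connectivity and Invariance for Single Integrator Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Boskos and Dimarogonas on single integrator agents coupled over a fixed connected graph. Under explicit bounds on the initial states and on the free inputs, their decentralized feedback preserves every link and keeps all agents inside a given ball. The proof rests on the formula for the directional derivative of the network's energy, applied in three directions. It remains valid when their bound on the free inputs is multiplied by $\sqrt{N-1}$, where $N$ is the number of agents.
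\end{abstract}

\maketitle

\section{Introduction}

Agents with a limited communication range can cooperate only while they stay close enough to each other. A standard way to enforce this is to attach a potential to each link and let the agents descend the total energy. This is done for rendezvous and formation control in \cite{JE}, and a survey of connectivity control is given in \cite{ZEP}.

When the agents also have individual tasks, the feedback must tolerate additional inputs. Boskos and Dimarogonas showed that a gradient feedback preserves the links of a connected network of single integrators, provided that the initial distances and the additional inputs obey explicit bounds \cite[Proposition 3.1]{BD}. Their main result \cite[Proposition 4.1]{BD} adds a repulsive field near the boundary of a ball. It states that the links are still preserved, and that the agents never leave the ball if they all start in its inner part. The journal paper \cite{BD17} treats bounded convex domains with smooth boundary. For controllers derived from barrier functions, strict Lyapunov functions and input-to-state stability are obtained in \cite{RLSM}.

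Here we reprove both propositions of \cite{BD}, with their original hypotheses and constants. The proof in \cite{BD}, which is the text we compare with, has three parts. First, the derivative of the energy $V$ is estimated in terms of the longest link, using the spectrum of a state dependent Laplacian and four auxiliary inequalities. Second, a case analysis with two geometric lemmas shows that the repulsive field does not increase $V$. Third, an exit time argument for the outermost agent yields invariance. We replace each part by one evaluation of $\langle\nabla V,y\rangle$. Taking for $y$ the deviation from the centroid gives $|\nabla V|^2\ge 2\mu V$ for an explicit $\mu>0$, and thereby a linear differential inequality for $V$. The other two choices of $y$ are radial, and one application of the Cauchy--Schwarz inequality covers both. No weighted Laplacian, case analysis or exit time is needed.

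The energy, and the observation that the repulsive field does not increase it, are taken from \cite{BD}, which builds on \cite{JE}. The other tools are also known. The bound $|\nabla V|^2\ge2\mu V$ is a Polyak--\L{}ojasiewicz inequality \cite{Pol,KNS}, and a bound of this type was used for a particular link potential on trees in \cite{YCS}. We pass from it to a differential inequality as Sontag does in \cite[proof of Theorem 2]{Son}. The monotonicity of radial fields is classical, and the invariance argument is a discrete form of Stampacchia's truncation proof of the maximum principle (see \cite{Bre}). Our contribution is to show that these tools give the full result of \cite{BD}, and we prove each of them in the form needed.

Section 2 fixes the setting. Connectivity is proved in Section 3 and the main result in Section 4. Section 5 contains closing comments.

\section{Preliminaries and Notation}

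\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $|\cdot|$ for both the Euclidean norm and the induced matrix norm, and we set $s_+:=\max\{s,0\}$. A vector $x\in\R^{Nn}$ has blocks $x_1,\ldots,x_N\in\R^n$.

Throughout, $\G$ is a fixed, simple, undirected and connected graph on $\{1,\ldots,N\}$, with $N\ge2$. Its edge set is $\E$, its number of edges is $M$, and $\mathcal{N}_i$ is the set of neighbors of $i$. Let $D(\G)$ be its incidence matrix for some orientation, and let $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$ be the eigenvalues of the Laplacian $D(\G)D(\G)^T$. Then $|D(\G)^T|^2=\lambda_N$, and the trace of the Laplacian is $2M$. The Rayleigh characterization of $\lambda_2$, applied to each of the $n$ coordinates, reads
\begin{equation}\label{rayleigh}
\sum_{\{i,j\}\in\E}|y_i-y_j|^2\ge\lambda_2|y|^2\quad\text{for all }y\in\R^{Nn}\text{ with }\sum_{i=1}^Ny_i=0.
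\end{equation}

\subsection{Problem Statement}

The agents move according to
\begin{equation}\label{system}
\dot x_i=u_i,\qquad i=1,\ldots,N,
\end{equation}
where $u_i$ is the sum of a continuous feedback and a bounded measurable free input $v_i(\cdot)$. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. By Carath\'eodory's theory \cite[Section I.5]{Hale}, every initial state gives rise to a solution on a maximal interval $[0,T_{\max})$, and if $T_{\max}<\infty$, then no compact subset of the open state space contains that solution. Our statements apply to every maximal solution.

Given a communication range $R>0$, we say that \emph{connectivity is maintained} if the solution exists for all $t\ge0$ and $|x_i(t)-x_j(t)|\le R$ for all $\{i,j\}\in\E$ and $t\ge0$. The initial connectivity hypothesis of \cite{BD} is the following.

\smallskip
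\noindent\textbf{(ICH)} For some $\tilde R\in(0,R)$, we have $|x_i(0)-x_j(0)|\le\tilde R$ for all $\{i,j\}\in\E$.

\subsection{Potential Functions}

The feedback is built from a gain $r:[0,\infty)\to[0,\infty)$ such that

\smallskip
\noindent\textbf{(P)} $r$ is continuous and nondecreasing, and $r(0)>0$.
\smallskip

\noindent The potential of a link and the energy of the network are
\[
P(s):=\int_0^s r(\sigma)\sigma\,d\sigma,\qquad V(x):=\sum_{\{i,j\}\in\E}P(|x_i-x_j|).
\]
By (P), the function $P$ is strictly increasing and
\begin{equation}\label{P:bounds}
r(0)s^2\le2P(s)\le r(s)s^2,\qquad s\ge0.
\end{equation}
The map $z\mapsto P(|z|)$ is $C^1$ on $\R^n$, with gradient $r(|z|)z$. Hence $V$ is $C^1$, and for all $x,y\in\R^{Nn}$,
\begin{equation}\label{identity}
\langle\nabla V(x),y\rangle=\sum_{\{i,j\}\in\E}r(|x_i-x_j|)\,\langle x_i-x_j,\,y_i-y_j\rangle.
\end{equation}
In particular, the $i$-th block of $\nabla V(x)$ is $\sum_{j\in\mathcal{N}_i}r(|x_i-x_j|)(x_i-x_j)$.

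\section{Connectivity Analysis}

We begin with agents that may move in all of $\R^n$.

\begin{prop}[{\cite[Proposition 3.1]{BD}}]\label{connectivity}
Let (ICH) and (P) hold, and apply to \eqref{system} the control
\begin{equation}\label{feedback}
u_i=-\sum_{j\in\mathcal{N}_i}r(|x_i-x_j|)(x_i-x_j)+v_i.
\end{equation}
Put $K:=2\sqrt{N(N-1)}\,|D(\G)^T|/\lambda_2^2$, and suppose that for some $\delta>0$,
\begin{gather}
\delta\le\frac{r(0)^2}{K}\,\frac{s}{r(s)}\quad\text{for all }s\ge\tilde R,\label{H1}\\
MP(\tilde R)\le P(R),\label{H2}\\
|v_i(t)|\le\delta\quad\text{for all }t\ge0,\ i=1,\ldots,N.\label{H3}
\end{gather}
Then connectivity is maintained.
\end{prop}

\begin{proof}
The closed loop is $\dot x=-\nabla V(x)+v$. Set $\mu:=r(0)\lambda_2$.

\smallskip
\noindent\textbf{Step 1: Lower bound for the gradient.}
Fix $x\in\R^{Nn}$ and let $y_i:=x_i-\frac1N\sum_kx_k$. Since $y_i-y_j=x_i-x_j$, identity \eqref{identity} gives
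\[
Q:=\langle\nabla V(x),y\rangle=\sum_{\{i,j\}\in\E}r(|x_i-x_j|)\,|x_i-x_j|^2.
\]
We have $Q\ge\mu|y|^2$ by (P) and \eqref{rayleigh}, and $Q\ge2V(x)$ by \eqref{P:bounds}. Expanding $|\nabla V(x)-\mu y|^2\ge0$, we obtain
\begin{equation}\label{PL}
|\nabla V(x)|^2\ge2\mu Q-\mu^2|y|^2\ge\mu Q\ge2\mu V(x).
\end{equation}

\smallskip
\noindent\textbf{Step 2: Upper bound for the inputs.}
The trace of the Laplacian gives $\lambda_2\le2M/(N-1)\le N$, so $\lambda_2^2\le2MN/(N-1)\le4M$. Together with $|D(\G)^T|^2\ge\lambda_2$, this yields $K^2\ge N(N-1)/(M\lambda_2)$. Moreover, \eqref{H1} at $s=\tilde R$ implies $\delta\le r(0)\tilde R/K$. Therefore, by \eqref{P:bounds} and \eqref{H2},
\begin{equation}\label{constants}
N(N-1)\delta^2\le\mu Mr(0)\tilde R^2\le2\mu MP(\tilde R)\le2\mu P(R).
\end{equation}
In particular, $|v|^2\le N\delta^2\le2\mu P(R)$.

\smallskip
\noindent\textbf{Step 3: Preservation of the links.}
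By Steps 1 and 2,
\begin{equation}\label{dissipation}
\dot V\le-|\nabla V|^2+\langle\nabla V,v\rangle\le-\tfrac12|\nabla V|^2+\tfrac12|v|^2\le-\mu\,(V-P(R)).
\end{equation}
Thus $e^{\mu t}(V(x(t))-P(R))$ is nonincreasing. It is nonpositive at $t=0$, because $V(x(0))\le MP(\tilde R)\le P(R)$. Hence, for every edge $\{i,j\}$ and every $t\in[0,T_{\max})$,
\[
P(|x_i(t)-x_j(t)|)\le V(x(t))\le P(R),
\]
that is, $|x_i(t)-x_j(t)|\le R$. The velocities \eqref{feedback} are then bounded, so $T_{\max}=\infty$.
\end{proof}

\section{Invariance Analysis}

The agents are now to be confined to the ball $\Omega:=\{z\in\R^n:|z|<\Rb\}$. Fix $\varepsilon\in(0,\Rb)$, a constant $c>1$, and a strictly increasing Lipschitz function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. With the convention $z/|z|:=0$ for $z=0$, the repulsive field of \cite{BD} on $\Omega$ is\footnote{In formulas (4.1) and (4.4) of \cite{BD} the radius $\Rb$ is misprinted as $R$. The proof given there uses $\Rb$.}
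\begin{equation}\label{field}
g(z):=-a(|z|)\frac{z}{|z|},\qquad a(s):=c\delta\,h\Big(\frac{(s-\Rb+\varepsilon)_+}{\varepsilon}\Big),\quad s\in[0,\Rb).
\end{equation}
It is continuous, and its magnitude $a$ is nondecreasing and equals $\delta$ at the radius
\[
\rho:=\Rb-\varepsilon+\varepsilon h^{-1}(1/c)\in(\Rb-\varepsilon,\Rb).
\]
The main result is the following.

\begin{prop}[{\cite[Proposition 4.1]{BD}}]\label{invariance}
Let (ICH), (P) and \eqref{H1}--\eqref{H3} hold, with the same $\delta>0$ as in \eqref{field}, and let $|x_i(0)|<\Rb-\varepsilon$ for all $i$. Apply to \eqref{system} the control
\begin{equation}\label{feedback:inv}
u_i=g(x_i)-\sum_{j\in\mathcal{N}_i}r(|x_i-x_j|)(x_i-x_j)+v_i.
\end{equation}
Then connectivity is maintained and all agents stay in $\Omega$. More precisely, $|x_i(t)|\le\rho$ for all $i$ and all $t\ge0$.
\end{prop}

\begin{proof}
The closed loop is $\dot x=G(x)-\nabla V(x)+v$ on $\Omega^N$, where $G(x):=(g(x_1),\ldots,g(x_N))$. Both assertions come from the observation that the energy does not decrease when the agents are pushed radially outwards, the outer ones at least as fast as the inner ones.

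\smallskip
\noindent\textbf{Fact.} \emph{Let $b:[0,\Rb)\to[0,\infty)$ be nondecreasing, let $x\in\Omega^N$, and put $y_i:=b(|x_i|)\,x_i/|x_i|$. Then $\langle\nabla V(x),y\rangle\ge0$.}
\smallskip

\noindent Indeed, the Cauchy--Schwarz inequality gives $\langle y_i,x_i-x_j\rangle\ge b(|x_i|)(|x_i|-|x_j|)$. Adding the same inequality with $i$ and $j$ exchanged, we get
\[
\langle x_i-x_j,\,y_i-y_j\rangle\ge\big(b(|x_i|)-b(|x_j|)\big)\big(|x_i|-|x_j|\big)\ge0,
\]
so every term in \eqref{identity} is nonnegative.

\smallskip
\noindent\textbf{Step 1: Preservation of the links.}
The Fact with $b=a$ gives $\langle\nabla V,G\rangle\le0$. Hence \eqref{dissipation} still holds, and as before it implies $|x_i(t)-x_j(t)|\le R$ for all $\{i,j\}\in\E$ and $t\in[0,T_{\max})$.

\smallskip
\noindent\textbf{Step 2: Confinement to the ball.}
Consider the $C^1$ function
\[
W(x):=\frac12\sum_{i=1}^N(|x_i|-\rho)_+^2 .
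\]
Its gradient has blocks $(|x_i|-\rho)_+\,x_i/|x_i|$, so the Fact with $b(s)=(s-\rho)_+$ gives $\langle\nabla V,\nabla W\rangle\ge0$. Therefore
\[
\dot W\le\langle\nabla W,G+v\rangle\le\sum_{i=1}^N(|x_i|-\rho)_+\big(\delta-a(|x_i|)\big)\le0,
\]
since $a(s)\ge\delta$ for $s\ge\rho$. As $W\ge0$ and $W(x(0))=0$, we have $W(x(t))=0$ on $[0,T_{\max})$, which means that $|x_i(t)|\le\rho$ for all $i$. The solution thus lies in a compact subset of $\Omega^N$, and $T_{\max}=\infty$.
\end{proof}

The next two remarks record by-products of the proofs.

\begin{rem}\label{larger}
Hypotheses (ICH), \eqref{H1} and \eqref{H2} served only to ensure that
\[
V(x(0))\le P(R)\qquad\text{and}\qquad\delta\le\delta^*:=\sqrt{\frac{2r(0)\lambda_2P(R)}{N}},
\]
so these two conditions may replace them in both propositions. By \eqref{constants}, every $\delta$ allowed by \eqref{H1} and \eqref{H2} satisfies $\sqrt{N-1}\,\delta\le\delta^*$. For $N=2$ and $r\equiv1$ we have $\delta^*=R$, and in this case the bound is optimal for the feedback \eqref{feedback}: constant inputs $v_1=-v_2$ of norm $\delta$ drive $|x_1-x_2|$ to $\delta$.
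\end{rem}

\begin{rem}
Let $d$ be the distance to a nonempty compact convex set $C\subset\R^n$. It is convex, and outside $C$ it is $C^1$ with $|\nabla d|=1$. We set $\nabla d:=0$ on $C$. The proof of Proposition \ref{invariance} also gives connectivity and invariance for the domain $\Omega:=\{d<\varepsilon\}$, the field $g:=-c\delta h(d/\varepsilon)\nabla d$ and initial positions in $C$. One replaces $|z|$ and $z/|z|$ by $d(z)$ and $\nabla d(z)$, and takes $a(s):=c\delta h(s/\varepsilon)$ on $[0,\varepsilon)$ and $\rho:=\varepsilon h^{-1}(1/c)$. In the Fact, the convexity inequality $\langle\nabla d(x_i),x_i-x_j\rangle\ge d(x_i)-d(x_j)$ takes the place of the Cauchy--Schwarz inequality. For smooth convex domains, compare \cite{BD17}.
\end{rem}

\section{Conclusions}

The connectivity and invariance results of \cite{BD} follow from the two differential inequalities $\dot V\le-\mu(V-P(R))$ and $\dot W\le0$, both of which are derived from identity \eqref{identity}. The argument admits free inputs up to the bound $\delta^*$ of Remark \ref{larger}. We have shown this bound to be optimal only for two agents with unit gain and no repulsive field, and we do not determine the largest admissible bound for a general graph.

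\end{document}
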